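# Every complex matrix without Jordan blocks of order two is similar to a Toeplitz matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a direct sum of nonderogatory complex matrices is similar to a Toeplitz matrix whenever no summand has order two. Consequently, a matrix can fail to be similar to a Toeplitz matrix only if its $2\times2$ Jordan blocks at one eigenvalue outnumber all its Jordan blocks at the other eigenvalues. This leaves a vanishing proportion of the Jordan types as the order grows. We also derive obstructions from the kernels of rank-deficient Toeplitz matrices. They complete the solution of the inverse Jordan structure problem when the minimal polynomial has degree at most three, and when the order is at most six.

**Keywords:** Toeplitz matrix; Inverse Jordan structure problem; Nonderogatory matrix; Quasi-direct decomposition; Belyi function

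**MSC 2020:** 15B05; 15A21; 15A29

## 1. Introduction

Let $T=(a_{i-j})_{i,j=0}^{n-1}$ be a square complex Toeplitz matrix. The inverse Jordan structure problem asks which Jordan canonical forms $T$ can have. Equivalently, it asks which matrices are similar to a Toeplitz matrix.

This question underlies the theory of generalized inverses of Toeplitz matrices. Ban and Hu [1] express the Moore–Penrose inverse of a rank-deficient $T$ through its first characteristic polynomial, whose shifts span $\operatorname{Ker}T$. For the group inverse [10] and the Drazin inverse, one must also know how $\operatorname{Ker}T$ meets the ranges of the powers of $T$. That information is the Jordan structure at zero.

Every diagonalizable matrix is similar to a circulant. Landau [6] proved that every real spectrum is attained by a real symmetric Toeplitz matrix. In 1999, Mackey, Mackey and Petrovic [8] asked whether every complex matrix is similar to a Toeplitz matrix. They proved this for matrices of order at most four, and for nonderogatory matrices, that is, those with one Jordan block for each eigenvalue.

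In 2001, Heinig [4] showed that the answer is negative from order five on. Cima, Garcia, Ross and Wogen [2] later obtained a positive answer for the larger class of truncated Toeplitz operators, where the model space may depend on the matrix. For Toeplitz matrices themselves, we know of no general existence theorem for matrices that are both derogatory and nondiagonalizable.

In this paper, we prove that *every direct sum of nonderogatory matrices, none of order two, is similar to a Toeplitz matrix*; see Theorem 3.2. The summands may share eigenvalues in any way. The theorem therefore covers every matrix without $2\times2$ Jordan blocks.

It also covers most matrices that have such blocks. For an eigenvalue $\lambda$ of $A$, let $k(\lambda)$ be the number of Jordan blocks of order two at $\lambda$. Let $b(\lambda)$ be the number of all Jordan blocks at the other eigenvalues. Then $A$ is similar to a Toeplitz matrix provided that
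$$
k(\lambda)\le b(\lambda)\qquad\text{for every eigenvalue }\lambda; \tag{1.1}
$$
see Corollary 3.3. The proportion of Jordan types of order $n$ satisfying (1.1) tends to one; see Corollary 3.4.

Condition (1.1) is not necessary in general, but it is exact for the minimal polynomials $(x-\lambda)^2(x-\mu)$ with $\lambda\neq\mu$. This follows from the obstruction in Theorem 4.1, which also leads to the complete classifications in Theorem 4.3.

The main proof has three steps. We attach a Toeplitz matrix to each suitable solution of $G^2\equiv F$ modulo $z^n$ or $z^n-1$. We then construct solutions that give nilpotent matrices. Finally, we deform these solutions to reach arbitrary eigenvalues.

Two tools are borrowed. The use of Riemann's existence theorem to construct polynomials with prescribed multiplicities, and of a Wronskian to exclude them, follows Stothers [9] and Zannier [11]. The idea of deriving obstructions from the kernel structure is Heinig's [4].

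Section 2 constructs the Toeplitz matrices and Section 3 proves the main theorem. Section 4 treats the obstructions. Section 5 gives an example, and Section 6 states what remains open.

## 2. Toeplitz matrices generated by pairs of polynomials

In this section, we introduce a family of Toeplitz matrices whose Jordan forms can be read from two polynomials.

Let $\mathcal P_n$ be the space of complex polynomials of degree less than $n$. We identify it with $\mathbb C^n$ through the basis $1,z,\dots,z^{n-1}$. The Jordan block of order $\ell$ with eigenvalue $\lambda$ is denoted by $J_\ell(\lambda)$.

Throughout, $D$ is either $z^n$ or $z^n-1$. We call a pair of polynomials $(F,G)$ *admissible* for $D$ if
$$
\deg F=n,\qquad \deg G\le n,\qquad \gcd(F,D)=1,\qquad D\mid G^2-F. \tag{2.1}
$$
For such a pair, $G$ is invertible modulo $D$, and $q=G/D$ defines an element of $\mathbb C[z]/(F)$.

**Theorem 2.1.** *If $(F,G)$ is admissible, then multiplication by $q$ on $\mathbb C[z]/(F)$ is similar to a Toeplitz matrix.*

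*Proof.* Put $H=(G^2-F)/D$. For $u\in\mathcal P_n$, define $\Psi u,\,Qu,\,Lu\in\mathcal P_n$ by
$$
Gu=\Psi u+D\,Qu,\qquad Lu\equiv HG^{-1}u \pmod D .
$$
The matrix of $L$ is lower triangular Toeplitz if $D=z^n$, and circulant if $D=z^n-1$. Expand $q=\sum_{j\ge0}\gamma_jz^{-j}$ at infinity. Since $Qu$ is the polynomial part of $qu$, the matrix of $Q$ is the upper triangular Toeplitz matrix $(\gamma_{j-i})$. Hence
$$
T=L-Q \tag{2.2}
$$
is a Toeplitz matrix.

We have
$$
D\,(Hu-G\,Qu)=(G^2-F)u-G(Gu-\Psi u)=G\,\Psi u-Fu .
$$
The right side has degree less than $2n$, so $Hu-G\,Qu\in\mathcal P_n$. This polynomial is congruent to $G\,Tu$ modulo $D$, and therefore equals $\Psi Tu$. Thus
$$
D\,\Psi Tu\equiv G\,\Psi u\pmod F .
$$
The map $\Psi$ is a bijection of $\mathcal P_n$ because $\gcd(G,D)=1$. Identifying $\mathcal P_n$ with $\mathbb C[z]/(F)$, we see that $\Psi T\Psi^{-1}$ is multiplication by $q$. ∎

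An admissible pair is called *nilpotent of type* $(\ell_1,\dots,\ell_m)$ if
$$
F=\alpha\prod_{a=1}^m(z-z_a)^{\ell_a},
$$
where $z_1,\dots,z_m$ are distinct simple zeros of $G$. The matrix (2.2) is then similar to $\bigoplus_aJ_{\ell_a}(0)$.

The next two lemmas show that such pairs exist whenever $\sum_a\ell_a=n$ and no $\ell_a$ equals two.

**Lemma 2.2.** *If all $\ell_a$ are even and at least four, then there is a nilpotent pair of type $(\ell_1,\dots,\ell_m)$ for $D=z^n-1$.*

*Proof.* Choose distinct zeros $x_1,\dots,x_m$ of $D$, and write $D=D_1D_2$ with $D_1=\prod_a(z-x_a)$. For $z_a$ near $x_a$, put
$$
S=\prod_a(z-z_a),\qquad E=\prod_a(z-z_a)^{\ell_a/2-1}.
$$
Consider the holomorphic map
$$
(z_1,\dots,z_m)\longmapsto\bigl(E(x_a)/D_2(x_a)\bigr)_{a=1}^m .
$$
Since $\ell_a/2-1\geq1$, it has an isolated zero at $(x_1,\dots,x_m)$. It therefore maps every neighbourhood of this point onto a neighbourhood of $0\in\mathbb C^m$. Hence, for a small $c\ne0$, we can choose $z_a$ near $x_a$ such that $E(x_a)=cD_2(x_a)$ for all $a$.

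The points $z_a$ are distinct. They are not zeros of $D$, because $E(x_a)\ne0$ forces $z_a\ne x_a$. Set
$$
F=S^2E^2,\qquad G=S\,(E-2cD_2).
$$
Then $\deg F=n$ and $\deg G\le n$. Since $D_1$ divides $E-cD_2$, the polynomial
$$
G^2-F=-4c\,S^2D_2\,(E-cD_2)
$$
is divisible by $D$. Finally, $G'(z_a)=-2c\,S'(z_a)D_2(z_a)\ne0$. ∎

For the remaining types, we use the following form of Riemann's existence theorem [7, Chapters 1–2]. Suppose that a finite connected graph is embedded in the sphere and that each edge joins a black vertex to a white vertex. Multiple edges are allowed. Then there is a rational function $f$ with these properties:

- The zeros of $f$ correspond to the black vertices, and the zeros of $f-1$ to the white vertices. Their multiplicities are the valencies.
- The poles of $f$ correspond to the faces. The order of a pole is the number of corners of its face at white vertices.

**Lemma 2.3.** *If no $\ell_a$ equals two and some $\ell_a$ is odd, then there is a nilpotent pair of type $(\ell_1,\dots,\ell_m)$ for $D=z^n$.*

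*Proof.* Let $m_1$ be the number of indices with $\ell_a=1$, and $h$ the number with $\ell_a\ge3$. Put $r=\sum_{\ell_a\ge3}(\ell_a-2)$, so that $n=m_1+2h+r$.

We build a plane graph by attaching three kinds of pieces to a white vertex $o$:

- a *spike* is an edge from $o$ to a black leaf;
- a *loop* consists of two edges from $o$ to the same black vertex;
- a *tail* is a path from $o$ through a black vertex to a white leaf.

First attach, side by side, $m_1$ spikes and one loop for each odd $\ell_a\ge3$. By hypothesis, at least one piece is attached. The face inside each loop has one white corner.

Next, for each even $\ell_a$ in turn, draw a loop closely around one outermost piece. This creates a face with two white corners.

Every $\ell_a\ge3$ now has its own bounded face. Insert $\lfloor(\ell_a-3)/2\rfloor$ tails into that face. Each tail adds two white corners, so the face now has $\ell_a-2$ of them. Finally, attach tails in the outer face until there are $r$ tails in all.

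The valency of $o$ is $m_1+2h+r=n$. There are $n+r$ white corners, of which $r$ lie in bounded faces. The outer face therefore has $n$. There are $m_1$ black vertices of valency one and $h+r$ of valency two.

Let $f$ be the corresponding rational function. After a Möbius change of variable, we may assume that $o$ corresponds to $0$ and the outer face to $\infty$. Then $f-1$ vanishes to order $n$ at $0$, and
$$
f=\frac{U^2\prod_{\ell_a=1}(z-z_a)}{\alpha\prod_{\ell_a\ge3}(z-z_a)^{\ell_a-2}} .
$$
Here $\deg U=h+r$, the points $z_a$ are distinct and nonzero, and $U(z_a)\ne0$. Set
$$
F=\alpha\prod_{a=1}^m(z-z_a)^{\ell_a},\qquad G=U\prod_{a=1}^m(z-z_a).
$$
Both polynomials have degree $n$, and every $z_a$ is a simple zero of $G$. Since $G^2/F=f$ and $F(0)\ne0$, we obtain $z^n\mid G^2-F$. ∎

## 3. Toeplitz matrices with prescribed Jordan structure

In this section, we deform the nilpotent pairs to obtain arbitrary eigenvalues.

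An admissible pair is determined by $G$ and the leading coefficient $\alpha$ of $F$, since $F=(G^2\bmod D)+\alpha D$. The only restrictions are $\alpha\ne0$ and $\gcd(G,D)=1$. Thus the admissible pairs are parametrized by an open subset of $\mathbb C^{n+2}$.

Fix a nilpotent pair of type $(\ell_1,\dots,\ell_m)$. For admissible pairs near it, we have $F=\alpha F_1\cdots F_m$, where $F_a$ is monic of degree $\ell_a$ with its zeros near $z_a$. The factors are pairwise coprime and depend holomorphically on the pair.

Let $M_a$ be multiplication by $q$ on $\mathbb C[z]/(F_a)$. Its characteristic polynomial is
$$
\chi_a(x)=\prod_{F_a(\zeta)=0}\bigl(x-q(\zeta)\bigr),
$$
with the zeros counted by multiplicity. The non-leading coefficients of $\chi_1,\dots,\chi_m$ define a holomorphic map $\chi$ into $\mathbb C^n$. It vanishes at the nilpotent pair.

**Lemma 3.1.** *If no $\ell_a$ equals two, then the differential of $\chi$ at the nilpotent pair is surjective.*

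*Proof.* It suffices to show that the kernel of the differential has dimension at most two. Let $(\dot F,\dot G)$ be a tangent vector in this kernel. Both polynomials have degree at most $n$.

Near $z_a$, the function $\chi_a(q(z))$ is divisible by $F_a(z)$. The quotient $\chi_a(q(z))/F(z)$ is therefore holomorphic in $z$ and in the pair. At the nilpotent pair it equals $q^{\ell_a}/F$, which does not vanish at $z_a$. Take its logarithmic derivative in the direction $(\dot F,\dot G)$. Since $\dot\chi_a=0$, we find that
$$
\ell_a\frac{\dot G}{G}-\frac{\dot F}{F}
$$
is holomorphic at $z_a$. Consequently,
$$
R:=\frac{\dot F}{F}=\rho_0+\sum_{a=1}^m\frac{\rho_a}{z-z_a},
\qquad \rho_a=\ell_a\frac{\dot G(z_a)}{G'(z_a)}\quad(1\le a\le m). \tag{3.1}
$$
In particular, $GR$ is a polynomial of degree at most $n$.

Differentiating the divisibility condition in (2.1) gives $D\mid 2G\dot G-FR$. The function $R$ has no pole at a zero of $D$. Moreover, $F\equiv G^2$ modulo $D$, and $G$ is coprime to $D$. Hence $D\mid 2\dot G-GR$. Comparing degrees, we get
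$$
2\dot G-GR=\kappa D \tag{3.2}
$$
for some constant $\kappa$. Evaluating at $z_a$ and using (3.1) yields
$$
\Bigl(\frac{2}{\ell_a}-1\Bigr)\rho_a\,G'(z_a)=\kappa D(z_a).
$$
Since $\ell_a\ne2$, the constant $\kappa$ determines $\rho_1,\dots,\rho_m$. By (3.1) and (3.2), the linear map $(\dot F,\dot G)\mapsto(\kappa,\rho_0)$ is then injective on the kernel. ∎

We can now prove the main result.

**Theorem 3.2.** *Let $A_1,\dots,A_m$ be nonderogatory complex matrices, none of order two. Then $A_1\oplus\cdots\oplus A_m$ is similar to a Toeplitz matrix.*

*Proof.* Let $\ell_a$ be the order of $A_a$. By Lemma 2.2 or Lemma 2.3, there is a nilpotent pair of type $(\ell_1,\dots,\ell_m)$. At this pair, $M_a$ is similar to $J_{\ell_a}(0)$. Since being nonderogatory is an open condition, all the $M_a$ are nonderogatory on a neighbourhood of the pair.

By Lemma 3.1, the image of this neighbourhood under $\chi$ contains a neighbourhood of the origin. The characteristic polynomial of $\varepsilon A_a$ tends to $x^{\ell_a}$ as $\varepsilon\to0$. Thus, for a small $\varepsilon\ne0$, the neighbourhood contains a pair for which $M_a$ and $\varepsilon A_a$ have the same characteristic polynomial for every $a$. Being nonderogatory, they are similar.

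By the Chinese remainder theorem, multiplication by $q$ on $\mathbb C[z]/(F)$ is similar to $\varepsilon(A_1\oplus\cdots\oplus A_m)$. Apply Theorem 2.1 and divide by $\varepsilon$. ∎

**Corollary 3.3.** *Every complex matrix satisfying (1.1) is similar to a Toeplitz matrix. In particular, this holds for every matrix without Jordan blocks of order two.*

*Proof.* Choose an eigenvalue $\lambda_0$ for which $k=k(\lambda_0)$ is maximal. If $k=0$, apply Theorem 3.2 to the Jordan blocks.

Otherwise, list the blocks of order two at the other eigenvalues, keeping equal eigenvalues adjacent. If the list has fewer than $k$ members, extend it to exactly $k$ members by further blocks with eigenvalues different from $\lambda_0$. This is possible by (1.1).

Distribute the list cyclically among the $k$ copies of $J_2(\lambda_0)$. Each copy receives at least one block. By the maximality of $k$, no copy receives two blocks with the same eigenvalue. We obtain $k$ nonderogatory summands of order at least three. No remaining block has order two, so Theorem 3.2 applies. ∎

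The *Jordan type* of a matrix is the multiset of partitions formed by the block orders at its distinct eigenvalues. Condition (1.1) depends only on this type.

**Corollary 3.4.** *The proportion of Jordan types of order $n$ that satisfy (1.1) tends to one as $n\to\infty$.*

*Proof.* Let $N(n)$ be the number of types and $\mathfrak p(r)$ the number of partitions of $r$. By [3], $\mathfrak p(r)$ lies between two positive constant multiples of $e^{\gamma\sqrt r}/(r+1)$, where $\gamma=\pi\sqrt{2/3}$.

Choose $\nu=O(\log^2n)$ with $\mathfrak p(\nu)\ge n$, and fix $\lfloor n/\nu\rfloor$ distinct partitions of $\nu$. Each subset of these can be padded with copies of the partition $(1)$ to give a different type. Hence $N(n)\ge2^{\lfloor n/\nu\rfloor}$.

A type violating (1.1) has a member with $k$ parts equal to two, while its other members have fewer than $k$ parts altogether. Put $K=\lceil n^{3/5}\rceil$. The number of such types with $k\le K$ is at most $\mathfrak p(n)(2n)^K=o(N(n))$. The number with $k>K$ is at most
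$$
\sum_{r=2K}^n\mathfrak p(r-2K)N(n-r)\le Cn\,e^{-\gamma n^{1/10}}\sum_{r=1}^n\mathfrak p(r)N(n-r).
$$
The last sum counts types with a distinguished member, so it is at most $nN(n)$. This contribution is also $o(N(n))$. ∎

## 4. Obstructions from rank-deficient Toeplitz matrices

In this section, we consider matrices with many blocks of order two at one eigenvalue.

We use the kernel structure theorem of [5]; see also [1, Section 3]. If a Toeplitz matrix of order $n$ has nullity $c\ge1$, then its kernel is $p\,\mathcal P_c$ for a nonzero polynomial $p$ of degree at most $n-c$. Reversing the rows shows that the same holds for Hankel matrices.

**Theorem 4.1.** *Let $\lambda$ be an eigenvalue of a Toeplitz matrix $T$ of order $n$. Let $c_j$ be the number of Jordan blocks at $\lambda$ of order at least $j$, and put $s=n-c_1-c_2$. Suppose that $c_2>s$. Then:*

1. *Every other eigenvalue has geometric multiplicity at most $s/2$.*
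2. *If $c_1>c_2$, then $s$ is even and $c_3\le s/2$.*

*Proof.* We may assume that $\lambda=0$. For $u,v\in\mathcal P_n$, let $\langle u,v\rangle$ be the coefficient of $z^{n-1}$ in $uv$. This bilinear form is nondegenerate, and $\langle Tu,v\rangle=\langle u,Tv\rangle$. Hence $\operatorname{Im}T=(\operatorname{Ker}T)^\perp$.

Write $\operatorname{Ker}T=p\,\mathcal P_{c_1}$. The Hankel matrix
$$
\Gamma=\bigl(\langle z^ip,z^jp\rangle\bigr)_{i,j=0}^{c_1-1}
$$
has nullity $\dim(\operatorname{Ker}T\cap\operatorname{Im}T)=c_2$. Thus $\operatorname{Ker}\Gamma=w\,\mathcal P_{c_2}$ with $w\neq0$ and $\deg w\le c_1-c_2$. It follows that the coefficients of $z^{s+1},\dots,z^{n-1}$ in $p^2w$ vanish. Since $\deg(p^2w)\le n+s$, we have
$$
p^2w=X+z^nY,\qquad \deg X\le s,\quad\deg Y\le s. \tag{4.1}
$$

We claim that $X=0$ or $Y=0$. Suppose not. Then $X$ and $z^nY$ are linearly independent, so their Wronskian
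$$
X(z^nY)'-X'z^nY=z^{n-1}W,\qquad W=nXY+z(XY'-X'Y),
$$
is nonzero. The polynomial $p$ divides $X+z^nY$ and its derivative, so it divides $z^{n-1}W$. If $p$ vanishes to order $t$ at zero, then (4.1) shows that $z^{2t}$ divides $X$, and hence $W$. Therefore $p\mid W$.

Put $\delta=\deg p$. Comparing degrees in (4.1) gives $\deg Y\le2\delta-2c_2-s$. Consequently,
$$
\delta\le\deg W\le s+\deg Y\le2\delta-2c_2 .
$$
Thus $\delta\ge2c_2$. This contradicts $\delta\le n-c_1=s+c_2<2c_2$, and the claim follows.

Reversing the order of the basis keeps $T$ Toeplitz, reverses $p$ and $w$, and interchanges the roles of $X$ and $Y$. We may therefore assume that $Y=0$. Still writing $\delta=\deg p$, we then have $2\delta\le s$.

We next split $T$, in a one-sided version of the quasi-direct decomposition of [1]. Write $p=\sum_{l=0}^{\delta} p_lz^l$. The description of the kernel gives
$$
\sum_{l=0}^{\delta}p_la_{i-l}=0,\qquad 1-c_1\le i\le n-1 .
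$$
Keep the entries $a_i$ with $i\ge1-c_1-\delta$. Redefine the others by continuing this recurrence downwards, which is possible because $p_\delta\ne0$. The resulting Toeplitz matrix $T_1$ annihilates $p\,\mathcal P_{n-\delta}$. Hence
$$
T=T_1+T_2,\qquad\operatorname{rank}T_1\le\delta,
$$
where the $(i,j)$ entry of $T_2$ vanishes unless $j-i\ge c_1+\delta$. For $\mu\ne0$, the matrix $T_2-\mu I$ is invertible, so $T-\mu I$ has nullity at most $\delta$. This proves assertion 1.

Now let $c_1>c_2$. The entries of $\Gamma$ vanish for $i+j<n-1-2\delta$ and are nonzero for $i+j=n-1-2\delta$. Since $n-1-2\delta\ge c_1$, we obtain
$$
c_1-c_2=\operatorname{rank}\Gamma=\max\{0,\;c_1-c_2+2\delta-s\}.
$$
Thus $s=2\delta$. It follows that $2(c_1+\delta)>n$, so $T_2^2=0$ and $T^2=T_1T+T_2T_1$.

Put $V=\operatorname{Im}T_1$. Then $\operatorname{Im}T^2\subseteq V+T_2V$, while $\operatorname{rank}T^2=s=2\delta$. This forces
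$$
\operatorname{Im}T^2=V\oplus T_2V,\qquad\dim V=\dim T_2V=\delta .
$$
If $v\in V$ and $Tv=T_1v+T_2v=0$, then $T_2v=0$ by directness, and hence $v=0$. So $T$ is injective on $V\subseteq\operatorname{Im}T^2$. Therefore $\operatorname{rank}T^3\ge\delta$, and $c_3=\operatorname{rank}T^2-\operatorname{rank}T^3\le\delta$. ∎

The next construction shows that the bound in assertion 1 is attained, and that (1.1) is not necessary in general.

**Proposition 4.2.** *Let $B_1,\dots,B_\delta$ be invertible nonderogatory matrices of order two with nonzero traces. If $k\ge\delta\ge1$ and $j\ge0$, then*
$$
J_2(0)^{\oplus k}\oplus O_j\oplus B_1\oplus\cdots\oplus B_\delta
$$
*is similar to a Toeplitz matrix.*

*Proof.* Put $r=k+\delta$ and $n=2r+j$. Choose distinct $n$th roots of unity $x_1,\dots,x_\delta$, and let $\varphi_a=(z^n-1)/(z-x_a)$. The operator
$$
Cu=\sum_{a=1}^{\delta}(\operatorname{tr}B_a)\,\frac{u(x_a)}{\varphi_a(x_a)}\,\varphi_a
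$$
is diagonal in the eigenbasis of the cyclic shift, so it is a circulant.

Since $r\ge2\delta$, there is a polynomial $g$ of degree exactly $r$ with
$$
g(x_a)=0,\qquad g'(x_a)=-\varphi_a(x_a)\frac{\det B_a}{\operatorname{tr}B_a}\ne0 .
$$
Let $Nu$ be the polynomial part of $gu/z^n$. Then $N$ is an upper triangular Toeplitz matrix of rank $r$, with $N^2=0$ and $N\varphi_a=\psi_a:=g/(z-x_a)$. The Toeplitz matrix $T=C+N$ satisfies
$$
T\varphi_a=(\operatorname{tr}B_a)\varphi_a+\psi_a,\qquad T\psi_a=-(\det B_a)\varphi_a .
$$

Evaluation at the points $x_a$ shows that the $\psi_a$ are independent. Applying $N$ then shows that all the vectors $\varphi_a,\psi_a$ are independent. On their span $V$, the matrix $T$ is similar to $\bigoplus_aB_a$.

Since $\operatorname{Im}C\subseteq V$, the matrices $T$ and $N$ induce the same operator on $\mathcal P_n/V$. Its square is zero. Its rank is $r-\delta=k$, because $\operatorname{Im}N\cap V$ is the span of the $\psi_a$. The spectra on $V$ and on the quotient are disjoint, which gives the required direct sum. ∎

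Combining these results gives three complete answers.

**Theorem 4.3.** *Let $A$ be a square complex matrix that satisfies at least one of the following conditions:*

- *its minimal polynomial has degree at most three;*
- *its order is at most six;*
- *all its Jordan blocks have the same order.*

*Then $A$ is similar to a Toeplitz matrix if and only if it is similar to neither of the following:*

*(a) $J_2(\lambda)^{\oplus k}\oplus\lambda I_j\oplus\mu I_t$, with $\mu\ne\lambda$, $k>t\ge1$ and $j\ge0$;*

*(b) $J_3(\lambda)^{\oplus i}\oplus J_2(\lambda)^{\oplus k}\oplus\lambda I_j$, with $i,j,k\ge1$.*

*Proof.* In case (a), we have $s=t<k=c_2$, and $\mu$ has geometric multiplicity $s$. In case (b), we have $s=i<c_2<c_1$ and $c_3=s$. Theorem 4.1 excludes both.

For the converse, Corollary 3.3 allows us to assume that (1.1) fails at some eigenvalue, which we translate to zero. The $g$th power of the nilpotent shift is Toeplitz, and it has $g$ Jordan blocks whose orders differ by at most one. Thus powers of the shift realize all nilpotent matrices whose block orders differ by at most one.

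Suppose that the minimal polynomial has degree at most three. If $A$ has a nonzero eigenvalue, it is of the form (a). Otherwise, it is of the form (b) or is realized by a power of the shift.

Suppose that all blocks have the same order. This order must be two. Then $A$ is realized by a power of the shift, or by Proposition 4.2.

Finally, suppose that the order is at most six. If $A$ has a nonzero eigenvalue, it is of the form (a) or is similar to $J_2(0)^{\oplus2}\oplus J_2(\mu)$. The latter is covered by Proposition 4.2. If $A$ is nilpotent, the only type not covered by (b) or by a power of the shift is $J_4(0)\oplus J_2(0)$. It is realized by the Toeplitz matrix of order six with $a_{-3}=a_5=1$ and all other diagonals zero. Its Jordan chains are
$$
z^3\mapsto1\mapsto z^5\mapsto z^2\mapsto0,\qquad z^4\mapsto z\mapsto0. \qquad\blacksquare
$$

**Remark 4.4.** To our knowledge, the cases $j=0,\ t=1$ of (a) and $i=j=1$ of (b) are the counterexamples of Heinig [4].

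## 5. An example

We illustrate Section 2 with $n=5$ and $D=z^5$. Take
$$
F=(1-7z)^4(1-8z),\qquad G=(1-7z)(1-8z)(1-3z-4z^2-8z^3).
$$
Both $F$ and $G^2$ are congruent to $1-36z+518z^2-3724z^3+13377z^4$ modulo $z^5$. Hence $(F,G)$ is a nilpotent pair of type $(4,1)$. We find
$$
q=-448-104z^{-1}-116z^{-2}+97z^{-3}-18z^{-4}+z^{-5},
$$
$$
HG^{-1}\equiv-448+1344z+4864z^2+19968z^3+90112z^4\pmod{z^5}.
$$
Form the matrix (2.2), apply the diagonal similarity $a_i\mapsto4^{-i}a_i$, and divide by $8$. The result is
$$
\begin{pmatrix}
0&52&232&-776&576\\
42&0&52&232&-776\\
38&42&0&52&232\\
39&38&42&0&52\\
44&39&38&42&0
\end{pmatrix}.
$$
This matrix is similar to $J_4(0)\oplus J_1(0)$, and its kernel is $(8-6z-2z^2-z^3)\mathcal P_2$. Up to scaling, the pairs near $(F,G)$ realize every matrix $B\oplus(\mu)$ with $B$ nonderogatory of order four. This holds whether or not $\mu$ is an eigenvalue of $B$.

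## 6. Conclusions

Every direct sum of nonderogatory complex matrices of orders different from two is similar to a Toeplitz matrix. This solves the inverse Jordan structure problem, with arbitrary eigenvalues, for all Jordan types satisfying (1.1), and hence for asymptotically all types. Together with the kernel obstruction, it gives the complete answer for minimal polynomials of degree at most three and for orders at most six.

We have not obtained a classification of all types. The undecided matrices have an eigenvalue whose blocks of order two outnumber all blocks at the other eigenvalues. They include most nilpotent types with a block of order two. The results of Section 4 show that both answers occur in this range.
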